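# Cascading Bandits: The Optimal Regret Tail and the Price of Adapting to It

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the cascading bandit in which a learner orders $K$ independent Bernoulli arms and pays for every pull up to the first success. The expected regret is known to stay bounded, by a quantity that grows with $1/p_{\rm all}$, where $p_{\rm all}$ measures inherent exploration. We determine how far this can be strengthened to a high-probability guarantee, for algorithms that know neither the horizon nor the confidence level $1-\delta$. For each instance $\nu$, we identify the optimal coefficient $S(\nu)$ of $\ln(1/\delta)$ in the total regret of consistent algorithms, as $\delta\to0$. This coefficient shows that the factor $1/p_{\rm all}$ cannot be removed in general.

Our main result is that, for large $K$, no single algorithm attains $S(\nu)$ on every instance. Consider the instances where $S(\nu)$ is at least $h\ge1$ times the largest one-round regret. A new algorithm, *O-Probe*, is within an explicit factor $c_h>1$ of $S(\nu)$ on all of them, and an example with tied arms shows that no smaller factor works for all $K$. Here $c_1=1.399\ldots$, and $c_h\to1$ as $h\to\infty$. In contrast, *O-UCB* and *O-Greedy* can miss $S(\nu)$ by an arbitrarily large factor with three arms.

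## 1 Introduction

In a cascading bandit, a ranked list is examined from the top, and feedback stops at the first success (Kveton et al., 2015). Anonymous (n.d.) studies the version in which every arm is listed and the cost is the number of pulls. Whatever the order, the last arm is reached with probability at least some $p_{\rm all}>0$. That paper uses this inherent exploration to bound the expected regret of two algorithms, *O-UCB* and *O-Greedy*, independently of the horizon. Both bounds contain a factor $1/p_{\rm all}$.

These bounds imply that the regret of an entire infinite run is a finite random variable. Its tail matters in both motivating applications:

- **Channel sensing:** A radio that underestimates its best channel moves it to the end of the list. It then rarely senses that channel, and can waste energy for a long time.
- **Carousel ordering:** A popular carousel that starts badly is shown where few users scroll, and the platform pays for the error on every visit.

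We ask how light this tail can be, and whether one algorithm can make it optimally light on all instances at once. The second question turns on a feature of the cascade: inherent exploration is itself random. An unlucky run can both distort the samples of an arm and withhold new ones.

### 1.1 Key Contributions

1. We identify the optimal tail scale $S(\nu)$ of consistent algorithms on each instance (Theorem 1). For success probabilities in $[1/4,3/4]$ with even spacing $\Delta$, it equals $1/(\Delta p_{\rm all})$ up to a factor $O(K^2)$.

2. We find the exact price of adapting to the instance. On instances where $S(\nu)$ is at least $h\geq 1$ times the largest one-round regret, *O-Probe* is within a factor $c_h$ of $S(\nu)$ (Theorem 2 and Corollary 1). Every smaller factor fails once $K$ is large enough (Theorem 3, which uses tied arms).

3. We give three-arm instances with distinct probabilities on which *O-Probe* has tail scale below $4$, while the scales of *O-UCB* and *O-Greedy* are arbitrarily large (Theorem 4).

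### 1.2 Related Work

The closest work is Anonymous (n.d.), whose guarantees are upper bounds in expectation. Gan et al. (2020) study cascades with costs and optional stopping. Our ordering problem is also unit-cost series testing, for which expected regret of order $\sqrt T$, up to logarithms, is known (Agarwal et al., 2024; Hu & Ghuge, 2026). For ordinary bandits with free observations at rate $\epsilon$, Degenne et al. (2018) show that the expected regret need only grow like $\ln(1/\epsilon)$.

Regret tails in ordinary bandits are studied by Salomon & Audibert (2011), Fan & Glynn (2021), Simchi-Levi et al. (2023), and Panda & Agrawal (2026). Those models have no inherent exploration, and small expected regret forces tails that are heavier than exponential.

Our comparison with an instance-wise optimal exponent follows work on fixed-budget identification (Carpentier & Locatelli, 2016; Komiyama et al., 2022). In particular, it follows the difficulty ratio of Degenne (2023), who proves that several identification tasks admit no uniformly optimal algorithm. To our knowledge, neither the optimal tail nor this ratio was known for cascading regret.

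We borrow several tools. Theorem 1 uses the change of measure of Garivier et al. (2019). *O-Probe* uses dual averaging (Nesterov, 2009), and the idea of running a no-regret learner inside a lower-bound game appears in Degenne et al. (2019). Theorem 3 uses Chernoff's geometric interpolation of two laws, as in adaptive hypothesis testing (Hayashi, 2009).

Section 2 defines the problem, Section 3 states the results, and Section 4 evaluates them numerically. Section 5 proves the two main theorems, and Section 6 concludes. The appendix contains the remaining proofs.

## 2 Problem Setup

An instance is a vector $\nu=[p_1,\dots,p_K]\in(0,1)^K$, with ties allowed. Write $q_i=1-p_i$. In each round, arm $i$ succeeds with probability $p_i$, independently across arms and rounds. The learner picks an ordering $\sigma$ and observes the position $o$ of the first success, with $o=K+1$ if there is none. Let $P^\nu_\sigma$ be the law of $o$.

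The expected number of pulls is $\mu_\nu(\sigma)=\sum_{k=1}^K\prod_{l<k}q_{\sigma_l}$. Define

$$\Delta_\nu(\sigma)=\mu_\nu(\sigma)-\min_{\sigma'}\mu_\nu(\sigma'),\qquad \Delta_{\max}(\nu)=\max_\sigma\Delta_\nu(\sigma)\le K-1.$$

We often use the following *swap rule*. If arm $i$ is reached with probability $r$ and is directly followed by arm $j$, then exchanging them changes $\mu_\nu$ by $r(p_i-p_j)$. Hence the decreasing order is best and the increasing order is worst. Our statements concern instances with $\Delta_{\max}(\nu)>0$, since the others have no regret.

An algorithm $\pi$ chooses $\sigma(t)$ from past observations, possibly at random. It is given neither a horizon nor a confidence level. Let

$$\mathcal R_T=\sum_{t=1}^T\Delta_\nu(\sigma(t)),\qquad \mathcal R=\lim_{T\to\infty}\mathcal R_T.$$

The quantity bounded by Anonymous (n.d.) is $\mathbb E_\nu\mathcal R_T$. We call $\pi$ *consistent* if $\mathbb E_\nu\mathcal R_T=o(T)$ on every instance. Its *tail scale* is

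$$s_\pi(\nu)=\limsup_{x\to\infty}\frac{x}{\ln\big(1/\mathbb P_\nu(\mathcal R>x)\big)}\in[0,\infty].$$

Equivalently, it is the smallest $s$ for which $\mathcal R\le(s+o(1))\ln(1/\delta)$ with probability at least $1-\delta$, as $\delta\to0$. In particular, $\mathbb E_\nu e^{\theta\mathcal R}<\infty$ whenever $0<\theta<1/s_\pi(\nu)$.

Let $\mathcal C_\sigma=\{\lambda\in[0,1]^K:\lambda_{\sigma_1}\ge\dots\ge\lambda_{\sigma_K}\}$, and let $\mathrm{kl}$ be the Bernoulli relative entropy. The relative entropy of $P^\lambda_\sigma$ with respect to $P^\nu_\sigma$ is

$$\mathrm{KL}_\sigma(\lambda,\nu)=\sum_{k=1}^K\Big(\prod_{l<k}(1-\lambda_{\sigma_l})\Big)\mathrm{kl}(\lambda_{\sigma_k},p_{\sigma_k}),$$

which vanishes only at $\lambda=\nu$. Define

$$D_\nu(\sigma)=\min_{\lambda\in\mathcal C_\sigma}\mathrm{KL}_\sigma(\lambda,\nu),\qquad S(\nu)=\max_{\sigma:\,\Delta_\nu(\sigma)>0}\frac{\Delta_\nu(\sigma)}{D_\nu(\sigma)}.$$

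Thus $D_\nu(\sigma)$ is the information cost per round of making $\sigma$ look optimal. By definition,

$$\Delta_\nu(\sigma)\le S(\nu)\,\mathrm{KL}_\sigma(\lambda,\nu)\qquad\text{for all }\sigma\text{ and all }\lambda\in\mathcal C_\sigma.\tag{1}$$

## 3 Proposed Algorithm and Lower Bounds

### 3.1 The optimal tail scale

**Theorem 1.** *For every instance $\nu$, the infimum of $s_\pi(\nu)$ over consistent algorithms is $S(\nu)$.*

The next result relates $S(\nu)$ to the parameters of the known bounds.

**Proposition 1.** *Let $p_1\ge\dots\ge p_K$, $p_{\rm all}=\prod_{i<K}q_i$, and $\Delta=\min_i(p_i-p_{i+1})$. Then*

$$\text{(i) } S(\nu)\ge\frac{q_1(p_1-p_2)}{q_K\,\mathrm{kl}(p_K,p_1)\,p_{\rm all}},\qquad \text{(ii) } S(\nu)\le\frac{2K^2}{\Delta\, p_{\rm all}}\ \text{ if }\Delta>0,\qquad \text{(iii) } S(\nu)\ge\frac{p_1\,\Delta_{\max}(\nu)}{\ln(1/q_1)}.$$

**Remark 1.** For evenly spaced probabilities in $[1/4,3/4]$, part (i) and $\mathrm{kl}(x,p)\le(x-p)^2/(p(1-p))$ give $S(\nu)\ge 3/(64K^2\Delta p_{\rm all})$. So no consistent algorithm removes $1/p_{\rm all}$ from the tail on these instances.

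### 3.2 *O-Probe* algorithm

The algorithms that approach $S(\nu)$ in Theorem 1 are tailored to $\nu$. We now give one that is not. Let

$$\mathcal Y=\{(y,y')\in\mathbb R^2:e^y+e^{y'}\le1\},$$

a closed convex set. We encode the observation of a round as $\xi\in(\mathbb R^2)^K$. Its $i$th block is $(1,0)$ if arm $i$ was pulled and succeeded, $(0,1)$ if it was pulled and failed, and $(0,0)$ otherwise.

> **Algorithm 1** *O-Probe*
>
> **Input:** $K$ and a parameter $d>0$. Set $\alpha=(1-e^{-d})/d$.
>
> **Initialization:** $U=0\in(\mathbb R^2)^K$. Ties are broken by arm label.
>
> **for** $t=1,2,\dots$ **do**
>
> **Step 1:** For each arm $i$, let $(\ln a_i,\ln b_i)$ be the Euclidean projection of $U_i/\sqrt t$ onto $\mathcal Y$. Define
> $$I_i(z)=\min\Big\{1-b_i,\ \frac{a_i}{a_i+b_iz}\Big\}.$$
>
> **Step 2:** Set $z_{K+1}=1$. For $k=K,\dots,1$, let $i$ be the unplaced arm with the smallest $I_i(z_{k+1})$, and set
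> $$\sigma_k=i,\qquad\lambda_i=I_i(z_{k+1}),\qquad z_k=\min\{z_{k+1},\,a_i+b_iz_{k+1}\}.$$
> *Mark* arm $i$ if $z_k<z_{k+1}$.
>
> **Step 3:** If $z_1\ge e^{-d}$ (a *regular round*), play $\sigma$, and let $\bar\xi$ be the mean of $\xi$ under $P^\lambda_\sigma$. Otherwise (a *probe round*), move the marked arms to the front of $\sigma$, keeping their relative order. Play this ordering and set $\bar\xi=0$.
>
> **Step 4:** Observe $\xi$ and update $U\leftarrow U+\xi-\alpha\bar\xi$.

The numbers $a_i$ and $b_i$ estimate $p_i$ and $q_i$, but their sum may be less than one. This happens only when both the successes and the failures of arm $i$ lag behind the predicted counts. A small deficit makes the index optimistic, and a large deficit triggers a probe.

**Theorem 2.** *For every $d>0$ and every instance $\nu$, O-Probe satisfies*

$$s_\pi(\nu)\le\max\Big\{\frac{d}{1-e^{-d}}\,S(\nu),\ \frac{\Delta_{\max}(\nu)}{d}\Big\}.$$

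*In particular, its expected regret is bounded in $T$.*

For $h>0$, let $\mathcal H_h=\{\nu:S(\nu)\ge h\Delta_{\max}(\nu)\}$. Let $d_h$ be the unique positive solution of $1-e^{-d}=hd^2$, and put

$$c_h=\frac{1}{h\,d_h}=\frac{d_h}{1-e^{-d_h}}.$$

Then $c_1=1.399\ldots$, and $c_h=1+\frac1{2h}+O(h^{-2})$ as $h\to\infty$. Theorem 2 and Proposition 1(iii) give the following.

**Corollary 1.** *With $d=d_h$, O-Probe satisfies $s_\pi(\nu)\le c_hS(\nu)$ for every $K$ and every $\nu\in\mathcal H_h$. Taking $h=1/(2\ln2)$ gives $s_\pi(\nu)\le1.53\,S(\nu)$ whenever all $p_i\le1/2$.*

### 3.3 A matching lower bound

**Theorem 3.** *Let $h\ge1$ and $0<c<c_h$. For every sufficiently large $K$, there are two instances in $\mathcal H_h$ such that every algorithm has $s_\pi(\nu)>c\,S(\nu)$ on at least one of them. The two instances share $K-1$ tied arms and differ in the remaining arm.*

Thus, for each $h\ge1$, the best factor achievable on $\mathcal H_h$ for all $K$ is exactly $c_h$.

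**Structural interpretation.** The remaining arm is nearly useless in one instance and nearly perfect in the other. Suppose that it sits last, keeps failing, and is also reached unusually rarely. A learner that waits for more samples has too heavy a tail when the arm is good. A learner that moves it forward to collect samples has too heavy a tail when the arm is bad. The equation $1-e^{-d}=hd^2$ balances these two risks.

### 3.4 *O-UCB* and *O-Greedy*

Both algorithms begin with $K$ rounds in which each arm leads once. Afterwards, *O-Greedy* sorts the arms by empirical mean. *O-UCB* first adds the bonus $\sqrt{3\ln t/(2n)}$ to an arm with $n$ pulls.

**Theorem 4.** *For every $M>0$, there is a three-arm instance with distinct probabilities on which $S(\nu)\le2$, while O-UCB and O-Greedy both have $s_\pi(\nu)\ge M$.*

By Theorem 2, *O-Probe* with $d=1$ has tail scale below $4$ on these instances.

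## 4 Numerical Results

The values in this section are evaluations of our formulas, not simulations.

| $h$ | 1 | 2 | 10 | 100 |
|---|---|---|---|---|
| $d_h$ | 0.715 | 0.410 | 0.0954 | 0.00995 |
| $c_h$ | 1.399 | 1.219 | 1.048 | 1.005 |

Two of the environments in Anonymous (n.d.) have ten evenly spaced arms, in $[0.4,0.49]$ and in $[0.9,0.99]$. Proposition 1(i) gives $S(\nu)>100$ in the first and $S(\nu)>10^{10}$ in the second. Both have $\Delta_{\max}<1$, so both lie in $\mathcal H_{100}$. With $d=d_{100}$, the tail scale of *O-Probe* is within $0.5\%$ of optimal in each.

## 5 Proofs of the Tail Bounds

### 5.1 *O-Probe* analysis (Theorem 2)

The analysis has three steps: a one-round inequality, an exponential moment bound, and a bound on late mistakes. The three lemmas are proved in Appendices A.1–A.3.

Let $\tau$ be the ordering played in a round. Define the weights

$$W(k)=a_{\tau_k}\prod_{l<k}b_{\tau_l}\quad(k\le K),\qquad W(K+1)=\prod_{l\le K}b_{\tau_l}.$$

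In a regular round, let $V=\sum_oP^\lambda_\sigma(o)\ln\big(P^\lambda_\sigma(o)/W(o)\big)$ and $m=\alpha V$. In a probe round, let $m=d$.

**Lemma 1.** *In every round, $\lambda\in\mathcal C_\sigma$ and $\sum_oW(o)\le e^{-m}$.*

Fix $\nu$. Let $g_t=\alpha\,\mathrm{KL}_{\sigma(t)}(\lambda(t),\nu)$ if round $t$ is regular, and $g_t=d$ otherwise.

**Lemma 2.** *There is $C=C(\nu)$ such that $\mathbb E_\nu\exp\big(\sum_{t\le T}g_t\big)\le e^{C\sqrt T}$ for all $T$.*

**Lemma 3.** *There are $C',\gamma>0$, depending on $\nu$ and $d$, such that $\mathbb P_\nu\big(\Delta_\nu(\sigma(t))>0\big)\le C'e^{-\gamma t}$ for all $t$.*

Let $\theta=\min\{\alpha/S(\nu),\,d/\Delta_{\max}(\nu)\}$. Then $\theta\Delta_\nu(\sigma(t))\le g_t$. In a regular round this follows from (1) and Lemma 1, and in a probe round it is immediate.

If $\mathcal R>x$, then either $\mathcal R_T>x$ or a mistake occurs after round $T$. Markov's inequality and Lemmas 2 and 3 therefore give

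$$\mathbb P_\nu(\mathcal R>x)\le e^{-\theta x+C\sqrt T}+\sum_{t>T}C'e^{-\gamma t}.$$

With $T=\lceil\theta x/\gamma\rceil$, the right side is $\exp(-\theta x+O(\sqrt x))$. Hence $s_\pi(\nu)\le1/\theta$. ∎

### 5.2 Lower bound analysis (Theorem 3)

**Choosing the parameters.** Write $d=d_h$ and fix $c'\in(c,c_h)$. Then $1/(hc')>d$ and $d/c'>1-e^{-d}$. For small $\eta>0$ and large $L>d$, set

$$u=1-e^{-L}>\eta,\qquad w=d/L,\qquad\kappa=1-(1-\eta^2)e^{-d}.$$

As $L\to\infty$, we have $w\to0$ and $w\,\mathrm{kl}(\eta,u)\to(1-\eta)d$. We can therefore fix $\eta$, and then $L$, so that

$$\frac{(1-w)(1-\eta)}{hc'}+\ln(1-\eta^2)>d,\qquad\frac{w\,\mathrm{kl}(\eta,u)}{c'}>\kappa,\qquad\frac{1-\eta}{\eta\ln(1/\eta)}>h.\tag{2}$$

Let $n=K-1$ be large, and let $Q=(1-\eta)^n$. The instance $\nu_x$ has $n$ arms with probability $\eta$ and one *special* arm with probability $x$. An ordering reaches the special arm with some probability $r\in[Q,1]$, which does not depend on $x$. Summing the swap rule gives

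$$\Delta_{\nu_x}(\sigma)=\begin{cases}(1-x/\eta)(r-Q),&x<\eta,\\(x/\eta-1)(1-r),&x>\eta.\end{cases}\tag{3}$$

**The low instance.** We claim that $S(\nu_\varepsilon)=h$ for some $\varepsilon\in(0,\eta^2)$. The map $x\mapsto S(\nu_x)$ is continuous on $(0,\eta)$. Indeed, the set of suboptimal orderings is fixed there, and each $D_{\nu_x}(\sigma)$ minimizes a jointly continuous function over a compact set.

At $x=\eta^2$, put the special arm first and take $\lambda\equiv\eta$. The gap is $(1-\eta)(1-Q)$, and the divergence is $\mathrm{kl}(\eta,\eta^2)\le\eta\ln(1/\eta)$. By (2), $S(\nu_{\eta^2})>h$ for large $n$.

Next, fix a suboptimal $\sigma$, so that $r>Q$, and let $x\to0$. Relative entropy is jointly lower semicontinuous and $\mathcal C_\sigma$ is compact, so

$$\liminf_{x\to0}D_{\nu_x}(\sigma)\ge\min_{\lambda\in\mathcal C_\sigma}\mathrm{KL}_\sigma(\lambda,\nu_0).$$

Suppose that $\mathrm{KL}_\sigma(\lambda,\nu_0)$ is finite. Then, under $\lambda$, the special arm is either never reached or has success probability zero. Since $\lambda\in\mathcal C_\sigma$, in both cases the first success never comes after the special arm. Under $\nu_0$, it does so with probability $r-Q$. The minimum is therefore at least $-\ln(1-(r-Q))>r-Q$.

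By (3), $S(\nu_x)<1\le h$ for small $x$, and the claim follows by continuity. Set $\nu^-=\nu_\varepsilon$. Since $\Delta_{\max}(\nu^-)<1$, we have $\nu^-\in\mathcal H_h$.

**The high instance.** Set $\nu^+=\nu_u$ and $G=u/\eta-1$, so that $\Delta_{\max}(\nu^+)=G(1-Q)$. We claim that, as $n\to\infty$,

$$S(\nu^+)=(1+o(1))\frac{G}{Q\,\mathrm{kl}(\eta,u)}.\tag{4}$$

For the lower bound, put the special arm last and take $\lambda\equiv\eta$.

For the upper bound, let $\sigma$ be suboptimal and $\lambda\in\mathcal C_\sigma$. The first arm of $\sigma$ has true probability $\eta$. If $\lambda_{\sigma_1}\ge\eta+n^{-2}$, Pinsker's inequality gives a divergence of at least $2n^{-4}$, which exceeds $Q\,\mathrm{kl}(\eta,u)$ for large $n$. Otherwise, every coordinate of $\lambda$ is below $\eta+n^{-2}$. The special arm alone then contributes at least

$$(1-\eta-n^{-2})^n\,\mathrm{kl}(\eta+n^{-2},u)=(1-o(1))\,Q\,\mathrm{kl}(\eta,u).$$

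This proves (4). In particular, $\nu^+\in\mathcal H_h$ for large $n$.

**Interpolating the two laws.** Suppose that an algorithm has $s_\pi(\nu^\pm)\le cS(\nu^\pm)$ on both instances. Put $\theta_\pm=1/(c'S(\nu^\pm))$, and let $\mathcal R^\pm$ denote regret measured in $\nu^\pm$. Both moments $\mathbb E_\pm\exp(\theta_\pm\mathcal R^\pm)$ are finite. Summing over histories $\omega$ of $T$ orderings and observations, define

$$J_T=\sum_\omega\Big(\mathbb P_-(\omega)e^{\theta_-\mathcal R^-_T(\omega)}\Big)^{1-w}\Big(\mathbb P_+(\omega)e^{\theta_+\mathcal R^+_T(\omega)}\Big)^w.$$

By Hölder's inequality, $J_T$ is bounded in $T$.

Given the past, the algorithm's probability of choosing an ordering is the same under both laws, so it appears with total exponent one. Summing over the last round gives $J_{T+1}\ge J_T\exp(\min_\sigma F(\sigma))$, where

$$F(\sigma)=\ln\sum_oP^{\nu^-}_\sigma(o)^{1-w}P^{\nu^+}_\sigma(o)^w+(1-w)\theta_-\Delta_{\nu^-}(\sigma)+w\theta_+\Delta_{\nu^+}(\sigma).$$

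The instances differ only in the special arm, and $(1-u)^w=e^{-d}$. So the sum over $o$ equals

$$1-r+r\big(\varepsilon^{1-w}u^w+(1-\varepsilon)^{1-w}e^{-d}\big)\ge1-r\kappa.$$

Using (3) and $\varepsilon<\eta^2$, we obtain $F(\sigma)\ge f(r)$, where

$$f(r)=\ln(1-r\kappa)+\frac{(1-w)(1-\eta)}{hc'}(r-Q)+w\theta_+G(1-r).$$

As $n\to\infty$, (2) and (4) give

$$f(1)\to\ln(1-\eta^2)-d+\frac{(1-w)(1-\eta)}{hc'}>0,\qquad\frac{f(Q)}{Q}\to-\kappa+\frac{w\,\mathrm{kl}(\eta,u)}{c'}>0.$$

The function $f$ is concave, so for large $n$ it is positive throughout $[Q,1]$. Since $J_0=1$, this forces $J_T\to\infty$, a contradiction. ∎

## 6 Concluding Remarks

The constant-regret guarantees for ordering arms can be strengthened to exponential tails, and $S(\nu)$ is the limit of that strengthening. For $h\geq1$, a learner that must serve all of $\mathcal H_h$ loses exactly the factor $c_h$ in the worst case over $K$.

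Our results concern the leading term as $\delta\to0$, and they are not lower bounds on expected regret. We leave three questions open:

- What is the best factor for a fixed $K$?
- What is the best factor over all instances? Theorem 3 shows that it is at least $c_1$.
- Does Theorem 3 hold when all probabilities are distinct?

## References

A. Agarwal, R. Ghuge, V. Nagarajan, and Z. Zhuo. Semi-bandit learning for monotone stochastic optimization. arXiv:2312.15427, 2024.

Anonymous. Cascading bandits: Minimizing regret with respect to the optimal ordering. Manuscript under review, n.d.

A. Carpentier and A. Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. In *COLT*, 2016.

R. Degenne. On the existence of a complexity in fixed budget bandit identification. In *COLT*, 2023.

R. Degenne, E. Garcelon, and V. Perchet. Bandits with side observations: Bounded vs. logarithmic regret. In *UAI*, 2018.

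R. Degenne, W. M. Koolen, and P. Ménard. Non-asymptotic pure exploration by solving games. In *NeurIPS*, 2019.

L. Fan and P. W. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.

C. Gan, R. Zhou, J. Yang, and C. Shen. Cost-aware cascading bandits. *IEEE Transactions on Signal Processing*, 68, 2020.

A. Garivier, P. Ménard, and G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 44(2), 2019.

M. Hayashi. Discrimination of two channels by adaptive methods and its application to quantum system. *IEEE Transactions on Information Theory*, 55(8), 2009.

T. Hu and R. Ghuge. Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320, 2026.

J. Komiyama, T. Tsuchiya, and J. Honda. Minimax optimal algorithms for fixed-budget best arm identification. In *NeurIPS*, 2022.

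B. Kveton, C. Szepesvári, Z. Wen, and A. Ashkan. Cascading bandits: Learning to rank in the cascade model. In *ICML*, 2015.

Y. Nesterov. Primal-dual subgradient methods for convex problems. *Mathematical Programming*, 120, 2009.

S. Panda and S. Agrawal. Regret tail characterization of optimal bandit algorithms with generic rewards. arXiv:2604.14876, 2026.

A. Salomon and J.-Y. Audibert. Robustness of anytime bandit policies. arXiv:1107.4506, 2011.

D. Simchi-Levi, Z. Zheng, and F. Zhu. Regret distribution in stochastic bandits: Optimal trade-off between expectation and tail risk. arXiv:2304.04341, 2023.

## A Detailed Proofs

### A.1 Proof of Lemma 1

Each $I_i$ is non-increasing, and $z_k\le z_{k+1}$. By the choice of $\sigma_k$,

$$\lambda_{\sigma_{k-1}}=I_{\sigma_{k-1}}(z_k)\ge I_{\sigma_{k-1}}(z_{k+1})\ge I_{\sigma_k}(z_{k+1})=\lambda_{\sigma_k}.$$

Hence $\lambda\in\mathcal C_\sigma$.

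*Regular rounds.* Let $i=\sigma_k$. If $i$ is unmarked, then $a_i\ge(1-b_i)z_{k+1}$, $\lambda_i=1-b_i$, and $z_k=z_{k+1}$. If $i$ is marked, then $z_k=a_i+b_iz_{k+1}$ and $\lambda_i=a_i/z_k$. In both cases, using $a_i+b_i\le1$,

$$\frac{b_i}{1-\lambda_i}=\frac{z_k}{z_{k+1}},\qquad z_k\le\frac{a_i}{\lambda_i}\le1.$$

The first ratios telescope, so

$$\frac{W(k)}{P^\lambda_\sigma(k)}=\frac{z_1}{z_k}\cdot\frac{a_{\sigma_k}}{\lambda_{\sigma_k}}\in[z_1,1]\quad(k\le K),\qquad\frac{W(K+1)}{P^\lambda_\sigma(K+1)}=z_1.$$

Since $z_1\ge e^{-d}$, the variable $X=\ln(P^\lambda_\sigma/W)$ takes values in $[0,d]$. On this interval, convexity gives $e^{-x}\le1-\alpha x$. Taking expectations under $P^\lambda_\sigma$,

$$\sum_oW(o)=\mathbb Ee^{-X}\le1-\alpha V\le e^{-\alpha V}.$$

*Probe rounds.* The maps $f_i(z)=a_i+b_iz$ are increasing and send $[0,1]$ into itself. Moreover, $\sum_oW(o)=f_{\tau_1}\circ\dots\circ f_{\tau_K}(1)$. The maps of the unmarked arms act first and produce a value at most $1$. By Step 2, the composition of the marked maps sends $1$ to $z_1$. Hence $\sum_oW(o)\le z_1<e^{-d}$. ∎

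### A.2 Proof of Lemma 2

Let $\ell=(\ln p_i,\ln q_i)_i\in\mathcal Y^K$, and let $y_t=(\ln a_i,\ln b_i)_i$ be the vector used in round $t$. Put $v_t=\xi_t-\alpha\bar\xi_t$ and $U(t)=v_1+\dots+v_t$.

We have $\ln P^\nu_{\sigma(t)}(o_t)=\langle\xi_t,\ell\rangle$ and $\ln W_t(o_t)=\langle\xi_t,y_t\rangle$. In a regular round, it follows that $\mathrm{KL}_{\sigma(t)}(\lambda(t),\nu)=V_t+\langle\bar\xi_t,y_t-\ell\rangle$. So in both types of round,

$$\ln P^\nu_{\sigma(t)}(o_t)+g_t=\ln W_t(o_t)+m_t+\langle v_t,\ell-y_t\rangle.\tag{5}$$

We bound the last term by the usual dual averaging argument. Let

$$\Phi_t(U)=\max_{y\in\mathcal Y^K}\Big\{\langle U,y\rangle-\frac{\sqrt t}2\|y\|^2\Big\}.$$

At $U=U(t-1)$, the maximizer is $y_t$. Strong concavity of the objective gives

$$\Phi_t(U(t))\le\Phi_t(U(t-1))+\langle v_t,y_t\rangle+\frac{\|v_t\|^2}{2\sqrt t}.$$

Also, $\Phi_{t+1}\le\Phi_t$, $\Phi_1(0)\le0$, and $\|v_t\|^2\le2K$. Sum over $t$, and bound $\Phi_T(U(T))$ from below by taking $y=\ell$. This yields

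$$\sum_{t\le T}\langle v_t,\ell-y_t\rangle\le C\sqrt T,\qquad C=2K+\tfrac12\|\ell\|^2.$$

The algorithm is deterministic, so (5) gives

$$\mathbb E_\nu\exp\Big(\sum_{t\le T}g_t\Big)\le e^{C\sqrt T}\sum_{o_1,\dots,o_T}\ \prod_{t\le T}W_t(o_t)e^{m_t}.$$

Both $W_t(\cdot)$ and $m_t$ are determined by $o_1,\dots,o_{t-1}$. Summing over $o_T,\dots,o_1$ in turn and applying Lemma 1 bounds the last sum by $1$. ∎

### A.3 Proof of Lemma 3

Constants in $O(\cdot)$ depend only on $\nu$ and $d$. Let $e_t$ be the conditional mean of $\xi_t$ under $\nu$, given the past. Its $i$th block is $r_{t,i}(p_i,q_i)$, where $r_{t,i}\ge p_{\rm all}$ is the probability of reaching arm $i$.

Fix a small $\epsilon>0$, and consider the event

$$\sum_{t\le T}g_t\le\epsilon^2T,\qquad\Big\|\sum_{t\le T}(\xi_t-e_t)\Big\|_\infty\le\epsilon T.$$

By Lemma 2 and Azuma's inequality, it fails with probability at most $e^{C\sqrt T-\epsilon^2T}+4Ke^{-\epsilon^2T/2}$. It suffices to show that, for large $T$, round $T+1$ is optimal on this event.

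In a regular round, Pinsker's inequality gives $\|e_t-\bar\xi_t\|_\infty\le\sqrt{g_t/(2\alpha)}$. In a probe round, $\|e_t-\bar\xi_t\|_\infty\le1=\sqrt{g_t/d}$. By Cauchy–Schwarz, these errors sum to $O(\epsilon T)$. Since

$$v_t=(1-\alpha)e_t+(\xi_t-e_t)+\alpha(e_t-\bar\xi_t),$$

we obtain

$$U_i(T)/T=\rho_i\,(p_i,q_i)+O(\epsilon),\qquad 0<(1-\alpha)p_{\rm all}\le\rho_i\le1.$$

For small $\epsilon$, both coordinates of $\zeta=U_i(T)/\sqrt{T+1}$ are therefore positive and of order $\sqrt T$. In particular, $\zeta\notin\mathcal Y$. Its projection $y=(\ln a_i,\ln b_i)$ lies on the boundary $a_i+b_i=1$, and $\zeta-y$ is a positive multiple of the normal vector $(a_i,b_i)$.

Let $y^0=(-\ln2,-\ln2)\in\mathcal Y$. From $\|\zeta-y\|\le\|\zeta-y^0\|$ and $\langle\zeta,y\rangle\le0$, we get

$$\|y\|^2\le\|y^0\|^2-2\langle\zeta,y^0\rangle=O(\sqrt T).$$

Consequently,

$$a_i=\frac{\zeta_1-y_1}{\zeta_1+\zeta_2-y_1-y_2}=p_i+O(\epsilon+T^{-1/4}).$$

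Since $a_i+b_i=1$ for every arm, Step 2 gives $z_1=1$ and $\lambda=a$. The round is regular and sorts the arms by $a_i$. For small $\epsilon$ and large $T$, every error $|a_i-p_i|$ is below half the smallest nonzero difference between true probabilities. The ordering is then optimal. ∎

### A.4 Proof of Theorem 1

*Lower bound.* Fix a consistent algorithm, an ordering $\sigma$ that is suboptimal for $\nu$, and $\lambda\in(0,1)^K$ strictly decreasing along $\sigma$. Under $\lambda$, only $\sigma$ is optimal. So the other orderings are used in $o(T)$ of the first $T$ rounds, in expectation.

Fix $\epsilon\in(0,1)$, and let $E_T$ be the event that $\sigma$ is used in more than $(1-\epsilon)T$ of these rounds. Then $\mathbb P_\lambda(E_T)\to1$. The chain rule and data processing give

$$\mathbb P_\lambda(E_T)\ln\frac1{\mathbb P_\nu(E_T)}-\ln2\le\mathrm{kl}\big(\mathbb P_\lambda(E_T),\mathbb P_\nu(E_T)\big)\le T\,\mathrm{KL}_\sigma(\lambda,\nu)+o(T).$$

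On $E_T$, the regret in $\nu$ exceeds $(1-\epsilon)T\Delta_\nu(\sigma)$. Hence $s_\pi(\nu)\ge(1-\epsilon)\Delta_\nu(\sigma)/\mathrm{KL}_\sigma(\lambda,\nu)$. Such $\lambda$ are dense in $\mathcal C_\sigma$, and $\epsilon$ and $\sigma$ are arbitrary. So $s_\pi(\nu)\ge S(\nu)$.

*Upper bound.* Fix $0<\theta<1/S(\nu)$. Before round $t$, estimate each arm by $\hat p_i(t)=(\text{successes}+1)/(\text{pulls}+2)$. Let $M_0=1$ and

$$M_t=\prod_{j\le t}\frac{P^{\hat p(j)}_{\sigma(j)}(o_j)}{P^\nu_{\sigma(j)}(o_j)}.$$

In round $t$, sort by $\hat p(t)$ if $\ln M_{t-1}\ge\theta\sum_{j<t}\Delta_\nu(\sigma(j))$. Otherwise, play an ordering that is optimal for $\nu$.

Under $\nu$, regret grows only in rounds that pass this test, so $\mathcal R\le K+\theta^{-1}\sup_t\ln M_t$. The process $M_t$ is a nonnegative martingale with mean one. Ville's inequality gives $\mathbb P_\nu(\mathcal R>x)\le e^{-\theta(x-K)}$, so $s_\pi(\nu)\le1/\theta$.

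It remains to check consistency at an instance $\lambda\ne\nu$. Almost surely, every arm is pulled infinitely often, so $\hat p(t)\to\lambda$. Together with the strong law for bounded martingale differences, this gives

$$\ln M_t=\sum_{j\le t}\mathrm{KL}_{\sigma(j)}(\lambda,\nu)+o(t)\quad\text{almost surely}.$$

Eventually, every ordering $\sigma$ played is optimal for $\nu$ or for $\lambda$. In the first case $\Delta_\nu(\sigma)=0$, and in the second case (1) applies. Either way,

$$\mathrm{KL}_\sigma(\lambda,\nu)-\theta\Delta_\nu(\sigma)\ge(1-\theta S(\nu))\min_{\sigma'}\mathrm{KL}_{\sigma'}(\lambda,\nu)>0.$$

So the test eventually always passes, and only finitely many rounds are suboptimal for $\lambda$. Bounded convergence gives $\mathbb E_\lambda\mathcal R_T=o(T)$. Letting $\theta\uparrow1/S(\nu)$ completes the proof. ∎

### A.5 Proof of Proposition 1

*Parts (i) and (iii).* Let $\sigma^j$ be the sorted ordering with arm $j$ moved to the end. By the swap rule,

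$$\Delta_\nu(\sigma^j)=B_j\prod_{i<j}q_i,\qquad B_j=\sum_{l>j}(p_j-p_l)\prod_{j<i<l}q_i.$$

Replacing $p_j$ by $p_K$ in $\nu$ gives a point of $\mathcal C_{\sigma^j}$. Hence (1) yields

$$B_j\le S(\nu)\,\mathrm{kl}(p_K,p_j)\prod_{i>j}q_i.\tag{6}$$

Since $B_1\ge p_1-p_2$ and $\prod_{i>1}q_i=p_{\rm all}q_K/q_1$, the case $j=1$ proves (i).

Now reverse the sorted list by moving arms $1,2,\dots$ in turn past all arms with larger labels. Arm $j$ starts its move at the front, so the move costs $B_j$. Thus $\Delta_{\max}=\sum_jB_j$. Also,

$$\mathrm{kl}(p_K,p_j)\le\ln(1/q_j)\le p_j\,\frac{\ln(1/q_1)}{p_1},\qquad\sum_jp_j\prod_{i>j}q_i\le1.$$

Summing (6) over $j$ proves (iii).

*Part (ii).* Minimizing over $x\in[0,1]$ shows that, for $r\in(0,1)$ and $A\ge0$,

$$\mathrm{kl}(x,r)+xA\ge-\ln(1-r+re^{-A})\ge r(1-e^{-A}).\tag{7}$$

Let $\sigma$ be suboptimal, and let $\Gamma\ge\Delta$ be the largest probability difference among the pairs it inverts. Sorting by adjacent swaps gives $\Delta_\nu(\sigma)\le K^2\Gamma/2$.

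For $\lambda\in\mathcal C_\sigma$, one arm $i$ of a pair attaining $\Gamma$ has $|\lambda_i-p_i|\ge\Gamma/2$, and so $\mathrm{kl}(\lambda_i,p_i)\ge\Gamma^2/2$. Let $x$ and $r\ge p_{\rm all}$ be the probabilities of reaching $i$ under $\lambda$ and $\nu$. Keep only the information of whether $i$ was pulled and what it returned. Data processing and (7) give

$$\mathrm{KL}_\sigma(\lambda,\nu)\ge\mathrm{kl}(x,r)+x\Gamma^2/2\ge p_{\rm all}\Gamma^2/4.$$

Dividing the two bounds proves (ii). ∎

### A.6 Proof of Theorem 4

Fix $q_3\le\min\{1/4,1/(4M)\}$. We choose $q_2<q_3$, and then $q_1\le q_2/2$, sufficiently small.

*The optimal scale.* Suppose that $\sigma$ starts with arm $j$, and let the failure probability of some other arm tend to zero. In the limiting instance, the outcome in which all arms fail is impossible. A point $\lambda\in\mathcal C_\sigma$ with finite divergence must then have a coordinate equal to $1$, which forces $\lambda_j=1$. Lower semicontinuity, as in Section 5.2, gives

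$$\liminf D_\nu(\sigma)\ge-\ln(1-q_j)>q_j.\tag{8}$$

Let $D'$ be the value of $D$ for the ordering $(3,2)$ in the instance that contains only arms 2 and 3. By (8), we can choose $q_2$ so that $1-e^{-D'}\ge q_3/2$. For $\sigma=(1,3,2)$, inequality (7) then gives $D_\nu(\sigma)\ge q_1q_3/2$, while $\Delta_\nu(\sigma)\le q_1q_3$.

Every other suboptimal ordering starts with some $j\in\{2,3\}$ and has gap at most $2q_j$. By (8), it has $D_\nu(\sigma)\ge q_j$ once $q_1$ is small. Hence $S(\nu)\le2$.

*The two algorithms.* Let $\mathbb P'$ be the law with independent rounds in which arm 1 always fails, and the outcomes of arms 2 and 3 are conditioned not to both fail.

Under $\mathbb P'$, each pull of arm 2 or 3 succeeds with conditional probability at least $3/4$. For either arm, $3^{\text{failures}-\text{successes}}$ is therefore a supermartingale starting at $1$. By Ville's inequality, it ever reaches $3$ with probability at most $1/3$. So with probability at least $1/3$, both empirical means always stay at or above $1/2$.

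Work on this event, up to round $T$. After initialization, both algorithms place arm 1 last whenever it has more than $6\ln T$ pulls, because its index is then below $1/2$. In that position it is never reached. Hence it is pulled at most $N=6\ln T+3$ times, and it leads in at most $N$ rounds. Every other round has gap at least $q_2-q_1$.

Each such history has probability under $\nu$ at least $q_1^N(1-q_2q_3)^T$ times its probability under $\mathbb P'$. Therefore

$$\mathbb P_\nu\big(\mathcal R\ge(T-N)(q_2-q_1)\big)\ge\tfrac13\,q_1^N(1-q_2q_3)^T.$$

Letting $T\to\infty$ gives

$$s_\pi(\nu)\ge\frac{q_2-q_1}{-\ln(1-q_2q_3)}\ge\frac1{4q_3}\ge M.\qquad∎$$
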